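# A SHORT PROOF OF A CONVERGENCE THEOREM FOR BLOCK TWO-STAGE METHODS FOR HERMITIAN POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block two-stage methods are considered for a Hermitian positive definite matrix $A$. The outer splitting $A=M-N$ is assumed to have $M$ Hermitian and block diagonal and $N$ positive semidefinite, and the inner splittings are assumed to be $P$-regular. A short, self-contained proof is given of the theorem of Castel, Migallón and Penadés that these methods converge. It rests on one quadratic function, which majorizes the squared energy norm of the error and which no inner iteration can increase. Each block must perform at least one inner iteration per outer step, but the upper bound on these numbers in the original theorem is not needed.

**Key words.** linear systems, block two-stage methods, Hermitian positive definite matrix, $P$-regular splitting, majorization, multisplitting.

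**AMS subject classifications.** 65F10.

## 1. Introduction

Consider a linear system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ is Hermitian positive definite, and denote its solution by $\xi$. Methods of Block-Jacobi type start from an *outer* splitting

$$A=M-N,\qquad M=\operatorname{diag}(M_1,\dots,M_r), \tag{1.2}$$

with square blocks $M_j$. We write $x_j$ for the corresponding $j$th block of a vector $x$. One step of such a method consists of the $r$ systems $M_jy_j=(Nx^{(l)}+b)_j$, which can be treated in parallel. A two-stage method replaces their exact solution by some iterations with *inner* splittings

$$M_j=F_j-G_j,\qquad 1\le j\le r. \tag{1.3}$$

This gives the following algorithm, which is Algorithm 2 of [5].

**ALGORITHM 1 (BLOCK TWO-STAGE).** Choose a vector $x^{(0)}$ and positive integers $q(l,j)$.

For $l=0,1,2,\dots$, and independently for each $j=1,\dots,r$, start from $y_j^{(0)}=x_j^{(l)}$, solve

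$$F_jy_j^{(k)}=G_jy_j^{(k-1)}+(Nx^{(l)}+b)_j,\qquad k=1,\dots,q(l,j), \tag{1.4}$$

and set $x_j^{(l+1)}=y_j^{(q(l,j))}$.

Two-stage methods were studied by Nichols [14], Lanzkron, Rose and Szyld [12], and Frommer and Szyld [8]; for multisplitting versions see [2]. The Hermitian positive definite case was treated by Migallón and Penadés [13]. For the block method, Castel, Migallón and Penadés [5, Theorem 3.5] proved convergence when $M$ is Hermitian, $N$ is positive semidefinite, the splittings (1.3) are $P$-regular, and the numbers $q(l,j)$ are bounded.

Their proof represents all the inner iterations of a block by one induced splitting. To do so it uses the convergence theorem for $P$-regular splittings, a lemma from [12] on the existence of induced splittings, and a lemma from [4] stating that powers of the iteration matrix again induce $P$-regular splittings. A matrix identity then shows that each outer iteration matrix is a contraction. Finally, the bound on $q(l,j)$ leaves only finitely many such matrices, so that a lemma on infinite products applies.

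In this paper we follow the vectors in (1.4) directly and need none of those auxiliary results. The only computation is the expansion of a quadratic function. It shows that the first inner iteration in each block secures a fixed reduction of the error, and that the later ones cannot take the error above this bound. Hence the numbers $q(l,j)$ need not be bounded.

The ingredients are known. The expansion is the classical identity behind the Ostrowski–Reich and Householder–John theorems, see e.g. [10], [15], and a matrix form of it appears in [5, (3.6)]. Descent on a majorizing function is the majorization-minimization principle; see Lange [11]. That it is enough to decrease this function, without minimizing it, is the idea of the generalized EM algorithm [6], and Erdoğan and Fessler [7] apply coordinate descent to quadratic majorants. Geiping and Moeller [9, §2] describe the Jacobi method in these terms, and Tuck, Hallac and Boyd [16, §§3–4] use block separable quadratic majorants with exact block solves. Our contribution is to combine these ideas into a proof of [5, Theorem 3.5].

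Further convergence results for two-stage methods in the positive definite case are due to Cao [3] and to Bai and Wang [1]. We have not had access to the full texts of [1], [3] and [13]. Our comparison of proofs is therefore with [5], and we claim no priority for removing the bound on $q(l,j)$.

In §2 we fix the notation and prove the identity. In §3 we prove the theorem, and then deduce Corollary 3.6 and Theorem 3.7 of [5].

## 2. Notation and preliminaries

We write $x^H$ for the conjugate transpose of $x$, and $\|x\|_2$ for its Euclidean norm. The notation $A\succ O$ ($A\succeq O$) means that $A$ is Hermitian positive definite (semidefinite). If $A\succ O$, the energy norm is $\|x\|_A=(x^HAx)^{1/2}$.

In a splitting $K=F-G$, the matrix $F$ is nonsingular by definition. The splitting is *$P$-regular* if $F^H+G$ is positive definite. If $K$ is Hermitian, then so is $F^H+G=F^H+F-K$.

**LEMMA 2.1.** *Let $K=F-G$ be a splitting of a Hermitian matrix, let $c$ be a vector, and put $\psi(y)=y^HKy-2\operatorname{Re}(y^Hc)$. If $Fv=Gu+c$, then $d=u-v$ satisfies*

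$$Fd=Ku-c\qquad\text{and}\qquad \psi(v)=\psi(u)-d^H(F^H+G)d.$$

*Proof.* We have $Fd=Fu-Gu-c=Ku-c$. Therefore

$$\psi(u-d)=\psi(u)-2\operatorname{Re}\big(d^H(Ku-c)\big)+d^HKd=\psi(u)-d^H(F+F^H-K)d. \qquad\square$$

## 3. Convergence

The following theorem contains [5, Theorem 3.5].

**THEOREM 3.1.** *Let $A\succ O$. Suppose that in (1.2) the matrix $M$ is Hermitian and $N$ is positive semidefinite, and that the splittings (1.3) are $P$-regular. Then there is a constant $\theta<1$, depending only on these splittings, such that for every $x^{(0)}$ and all positive integers $q(l,j)$ the iterates of Algorithm 1 satisfy*

$$\|x^{(l+1)}-\xi\|_A\le\theta\,\|x^{(l)}-\xi\|_A,\qquad l=0,1,2,\dots.$$

*In particular, they converge to the solution of (1.1).*

*Proof.* Since $F_j\xi_j=G_j\xi_j+(N\xi+b)_j$, the errors satisfy (1.4) with $b=0$. We may thus assume $b=\xi=0$. Put $F=\operatorname{diag}(F_1,\dots,F_r)$, and let $\gamma>0$ be the smallest of the eigenvalues of the matrices $F_j^H+G_j$.

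Fix $l$ and write $x=x^{(l)}$. As $A+N=M$ is block diagonal and $N=M-A$ is Hermitian,

$$\varphi(y):=\|y\|_A^2+(y-x)^HN(y-x)=\sum_{j=1}^r\Big[y_j^HM_jy_j-2\operatorname{Re}\big(y_j^H(Nx)_j\big)\Big]+x^HNx. \tag{3.1}$$

Apply Lemma 2.1 with $K=M_j$ and $c=(Nx)_j$. Each inner iteration in block $j$ lowers the $j$th bracket by at least $\gamma\|d\|_2^2$, where $d=y_j^{(k-1)}-y_j^{(k)}$. For $k=1$ we have $F_jd=M_jx_j-(Nx)_j=(Ax)_j$. Counting only this first decrease in each block, and using $N\succeq O$ for the first inequality, we get

$$\|x^{(l+1)}\|_A^2\;\le\;\varphi(x^{(l+1)})\;\le\;\varphi(x)-\gamma\|F^{-1}Ax\|_2^2\;=\;\|x\|_A^2-\gamma\|F^{-1}Ax\|_2^2. \tag{3.2}$$

Since $F^{-1}A$ is nonsingular, there is $\delta\in(0,1)$ with $\gamma\|F^{-1}Az\|_2^2\ge\delta\|z\|_A^2$ for all $z$. Take $\theta=\sqrt{1-\delta}$. $\square$

It is noted in [5] that the bound on the numbers $q(l,j)$ is needed only along a subsequence of outer steps, and [5, Theorem 3.1] covers the case in which they tend to infinity in every block. Theorem 3.1 above also covers the case in which they tend to infinity in some blocks and stay bounded in others.

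Lemma 2.1 also gives Corollary 3.6 of [5]. Here the *iteration matrix* of step $l$ is the matrix $T$ that maps the error $x^{(l)}-\xi$ to $x^{(l+1)}-\xi$.

**COROLLARY 3.2.** *Under the hypotheses of Theorem 3.1, each iteration matrix $T$ of Algorithm 1 equals $B^{-1}C$ for exactly one splitting $A=B-C$, and this splitting is $P$-regular.*

*Proof.* By Theorem 3.1, $\|Tu\|_A<\|u\|_A$ for $u\ne0$, so $I-T$ is nonsingular. The condition $T=B^{-1}C$ is equivalent to $B(I-T)=A$, which determines a nonsingular $B$. Any $d\neq0$ can be written as $d=u-Tu$ with $u\ne0$. Lemma 2.1, applied to $A=B-C$ with $c=0$ and $v=Tu$, gives

$$d^H(B^H+C)d=\|u\|_A^2-\|Tu\|_A^2>0. \qquad\square$$

We turn to the two-stage multisplitting method with scalar weights. The next statement is Theorem 3.7 of [5] without the bound on $q(l,j)$. The averaging step in its proof is standard; see e.g. the proof of [17, Theorem 3.4].

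**COROLLARY 3.3.** *Let $A\succ O$. For $1\le j\le r$, let $A=P_j-Q_j$ with $P_j$ Hermitian and $Q_j$ positive semidefinite, and let $P_j=B_j-C_j$ be $P$-regular. Let $\alpha_j>0$ with $\sum_j\alpha_j=1$. Given $x^{(l)}$, define vectors in $\mathbb C^n$ by $w_j^{(0)}=x^{(l)}$ and*

$$B_jw_j^{(k)}=C_jw_j^{(k-1)}+Q_jx^{(l)}+b,\qquad k=1,\dots,q(l,j),$$

*and set $x^{(l+1)}=\sum_j\alpha_jw_j^{(q(l,j))}$. Then $x^{(l)}\to\xi$ for every $x^{(0)}$ and all positive integers $q(l,j)$.*

*Proof.* For each $j$, Theorem 3.1 with the single block $M=P_j$ gives a constant $\theta_j<1$, independent of $l$, with $\|w_j^{(q(l,j))}-\xi\|_A\le\theta_j\|x^{(l)}-\xi\|_A$. By the triangle inequality,

$$\|x^{(l+1)}-\xi\|_A\le\big(\max_j\theta_j\big)\,\|x^{(l)}-\xi\|_A. \qquad\square$$

The semidefiniteness of $N$ entered the proof of Theorem 3.1 only through the first inequality of (3.2). Our last remark, which puts [5, Example 3.4] in general form, shows that it cannot be weakened if all $P$-regular inner splittings are to be allowed.

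**REMARK 3.4.** Suppose that $A\succ O$ and $M\succ O$ in (1.2), but $N$ is not positive semidefinite. Then the largest eigenvalue $\lambda$ of $M^{-1}A$ exceeds $1$. The choice $F_j=\frac{\lambda}{2}M_j$ is $P$-regular, because $F_j^H+G_j=(\lambda-1)M_j\succ O$. With all $q(l,j)=1$, the iteration matrix is $I-\frac{2}{\lambda}M^{-1}A$, which has the eigenvalue $-1$. Thus Algorithm 1 fails to converge for some initial vectors.
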